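# Online Kernel AUC Maximization with $O(\sqrt T)$ Regret in $T^{2/3}$ Memory and Time per Round

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ding, Liu, Zhao and Hoi bounded the regret of online AUC maximization with the Gaussian kernel by $O(\sqrt T)$, against kernel expansions with bounded $\ell_1$ coefficient norm. Their bound requires a number of random Fourier features that is linear in the horizon $T$. Under the same assumptions, we attain this regret with memory and amortized time per round $\tilde O(dT^{2/3})$ in dimension $d$. The result covers every convex Lipschitz loss and adaptively chosen streams, and it needs no eigenvalue decay. The algorithm periodically rounds the gradient descent iterate to a tensor train, in a way that barely increases its distance to any comparator. We also show that $O(\sqrt T)$ support vectors suffice for any bounded continuous kernel on a compact domain, given a maximization oracle. Finally, we prove two lower bounds, up to factors polynomial in $d$: a fixed feature map needs $T^{1-o(1)}$ features, and any learner needs $T^{1/2-o(1)}$ bits.**

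## I. Introduction

An online AUC learner compares each new example with stored examples of the other class, and pays a convex loss on the difference of their scores. Kernels allow nonlinear scores, but an exact kernel model grows with the stream.

Ding, Liu, Zhao and Hoi [1] limit the model to $m$ random Fourier features. The main theorem for their algorithm, FOAM, gives $O(\sqrt T)$ regret against Gaussian kernel expansions $f^*$ with bounded coefficient norm $\|f^*\|_1$. The rate is optimal, but it requires $m$ of order $dT$, which costs as much as storing the stream. To our knowledge, all later bounds that keep this rate at sublinear cost restrict the dimension, the kernel spectrum or the loss.

We show that none of these restrictions is needed. Table I lists our two algorithms, Tensor-train OAM (TOAM) and Greedy OAM (GOAM).

**TABLE I:** Worst-case guarantees for convex Lipschitz losses and bounded $\|f^*\|_1$. Budget $m$ means memory $\tilde O(dm)$.

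| Method | Regret | Budget for $O(\sqrt T)$ regret | Time per round |
|---|---|---|---|
| FOAM [1] | $\sqrt T+\tilde O(T\sqrt{d/m})$ | $\tilde O(dT)$ | $O(dm)$ |
| Budgeted descent [6], [8] | $\sqrt T+T/m^{1/2}$ | $T$ | $O(dm)$ |
| **TOAM** | $\sqrt T+T/m^{3/4}$ | $T^{2/3}$ | $\tilde O(dm)$ |
| **GOAM** | $\sqrt T+T/m$ | $T^{1/2}$ | uses an oracle |

The compressed model need not approximate the current iterate. It only has to be almost as close to every comparator. This holds if the discarded part is orthogonal to the retained part and is nearly uncorrelated with each kernel section $\kappa(c,\cdot)$. In each degree, a Gaussian kernel section is a rank-one tensor, so this condition can be enforced by linear algebra.

Section II discusses earlier work, Section III gives the algorithms, and Section IV states the upper and lower bounds. Section V concludes, and the Appendix contains the proofs.

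## II. Related Work

Our results draw on three lines of research.

**Online AUC Maximization.** Buffer-based methods were developed in [2], [3] and combined with kernel approximation in [1]. AlQuabeh et al. [4] advocate $O(\sqrt T\log T)$ Fourier features for smooth losses. Their general theorem, like that of [1], needs $\Omega(T)$ features for $O(\sqrt T)$ regret. Luo et al. [5] obtain logarithmic regret for a different, regularized surrogate.

**Online Kernel Learning on a Budget.** For Lipschitz losses without spectral assumptions, the best trade-off we know of is $\sqrt T+T/\sqrt m$ [6]–[8]. Smaller budgets suffice under eigenvalue decay [8]. Polylogarithmic budgets suffice for Gaussian kernels in fixed dimension, but the exponent grows with $d$ [9]. The Nyström bounds in [1], [7] depend on how well the first support vectors approximate the whole kernel matrix, which cannot be controlled on arbitrary streams.

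**Model Compression.** Koppel et al. [10] prune kernel iterates while keeping the change in the iterate small. Closest to our framework are Acharya et al. [11], who periodically sparsify mirror descent iterates for $\ell_1$-bounded linear models, and Garber and Kretzu [12], who use approximate projections that approach all feasible points. GOAM combines these ideas with the Frank–Wolfe gap bound [13].

TOAM uses Taylor features [14], tensor trains [15], and randomized range finding and rounding [16], [17]. Its test vectors follow [18], and their analysis follows the small-ball method [19]. Tensor trains have been used as predictors before, without regret bounds [20]. Our contribution is a stopping rule for the rounding that makes it safe for all comparators at once, and the resulting trade-off. The lower bound for fixed features adapts width arguments in the style of [21], [22].

## III. Algorithms

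### A. Problem Setting

Let $\mathcal X\subset\mathbb R^d$ have diameter at most $R$. Let $\kappa(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$, with reproducing kernel Hilbert space $\mathcal H$, and let $T\ge2$. In round $t\le T$ the learner fixes $f_t$, receives $(x_t,y_t)\in\mathcal X\times\{\pm1\}$, and pays

$$\mathcal L_t(f_t)=\frac1{|B_t|}\sum_{x\in B_t}\ell\big(y_t(f_t(x_t)-f_t(x))\big).$$

Here $\ell$ is convex and $L$-Lipschitz, and $B_t$ is the buffer of the class $-y_t$. An empty buffer gives zero loss.

The two buffers have total capacity $s$, and only $x_t$ may enter them in round $t$. The upper bounds allow any such update rule, including the reservoir sampling of [1]. The abstract and Table I treat $s$ as a constant.

A comparator is a finite expansion $f^*=\sum_i\alpha_i\kappa(c_i,\cdot)$ with $c_i\in\mathcal X$. We write $\|f^*\|_1=\sum_i|\alpha_i|\ge\|f^*\|_{\mathcal H}$ and

$$\mathrm{Reg}(f^*)=\sum_{t=1}^T[\mathcal L_t(f_t)-\mathcal L_t(f^*)].$$

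This includes the comparators of [1], whose centers are stream points. Memory is counted in real numbers. Arithmetic, elementary functions, Gaussian sampling and subgradients of $\ell$ have unit cost.

Both algorithms use a feature map $\phi$ of $\kappa$ and differ only in the routine **Compress**.

> **Algorithm 1** Gradient Descent with Periodic Compression
>
> **Input:** step size $\eta$, integer budget $m\le T$. Set $w_1=0$.
>
> For $t=1,\dots,T$:
> 1. Play $f_t=\langle w_t,\phi(\cdot)\rangle$ and receive $(x_t,y_t)$.
> 2. Let $g_t=|B_t|^{-1}\sum_{x\in B_t}\ell'\big(y_t(f_t(x_t)-f_t(x))\big)\,y_t(\phi(x_t)-\phi(x))$, where $\ell'$ is a subgradient.
> 3. Set $w_t^+=w_t-\eta g_t$ and update the buffers.
> 4. If $m$ divides $t$, set $w_{t+1}=\textbf{Compress}(w_t^+)$. Otherwise set $w_{t+1}=w_t^+$.

The iterate is stored as the last compressed model plus at most $m+s$ weighted examples.

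### B. Tensor-Train Compression (TOAM)

Rescale and translate so that $\sigma=1$ and $x_1=0$. Then $\|x\|\le\rho$ on $\mathcal X$, where $\rho$ is the original ratio $R/\sigma$. We use the exact feature map

$$\phi(x)=\bigoplus_{j\ge0}\phi_j(x),\qquad \phi_j(x)=e^{-\|x\|^2/2}\,x^{\otimes j}/\sqrt{j!}.$$

A *product tensor* in $(\mathbb R^D)^{\otimes j}$ has the form $u_1\otimes\dots\otimes u_j$. A *train of rank at most $r$* is a tensor $Q_jv$, where

$$Q_0=1,\qquad Q_k=(Q_{k-1}\otimes I_D)V_k,\qquad V_k\in\mathbb R^{r_{k-1}D\times r_k},\quad r_0=1,\quad r_k\le r.$$

Only $V_1,\dots,V_j$ and $v$ are stored. The inner product with a product tensor is $v^\top h_j$, where $h_0=1$ and $h_k=V_k^\top(h_{k-1}\otimes u_k)$. Storage and evaluation both cost $O(jDr^2)$.

Fix a maximal order $p$. A *test vector* of order $j\le p$ is $\omega=S_j^\top g$, where $S_0=1$ and $S_i=G_i(I_D\otimes S_{i-1})$. Each $G_i$ has $2p$ rows of independent $\mathcal N(0,1/(2p))$ entries, and $g$ is an independent standard Gaussian vector.

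Algorithm 2 takes an integer $M\ge1$ and $\tau,\delta_0\in(0,1)$. Put

$$\Lambda=\lceil\log_2(2/\tau)\rceil,\quad \delta_1=\frac{\delta_0}{p(2\Lambda+1)},\quad N=1728M\lceil\log_2(1/\delta_1)\rceil,\quad r=N\Lambda.$$

To *estimate* $\|Y\|_F^2$, take the median of $\lceil8\ln(1/\delta_1)\rceil$ averages, each over 128 fresh values of $\|Y\omega\|^2$. We write $W_{(k)}$ for a tensor $W$ of order $j$ reshaped as a $D^k\times D^{j-k}$ matrix.

> **Algorithm 2** Rounding a Tensor $W$ of Order $j\le p$
>
> For $k=1,\dots,j$:
> 1. Define implicitly $Z=(Q_{k-1}\otimes I_D)^\top W_{(k)}$. Set $P=0$ and let $\nu_0$ estimate $\|Z\|_F^2$.
> 2. For $i=1,\dots,\Lambda$:
>    - Draw $N$ fresh test vectors of order $j-k$. Enlarge the range of the orthogonal projection $P$ by the vectors $Z\omega$.
>    - Let $\nu_i$ estimate $\|(I-P)Z\|_F^2$. Leave this loop if $\nu_i\ge\nu_{i-1}/4$.
> 3. Let the columns of $V_k$ be an orthonormal basis of the range of $P$.
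>
> **Return** the train $W'=Q_jQ_j^\top W$.

For a failure probability $\delta$, TOAM sets $D=d$ and

$$p=\lceil2\rho^2+\log_2(4T)\rceil,\quad M=\lceil4p\sqrt m\rceil,\quad \tau=\frac1{2pT^2},\quad\delta_0=\frac{\delta}{pT}.$$

Its routine **Compress** keeps the component of degree $0$, applies Algorithm 2 to each degree $1,\dots,p$, and discards all higher degrees.

### C. Greedy Compression (GOAM)

GOAM uses $\phi(x)=\kappa(x,\cdot)$ and a bound $A$ on the comparator norm. Let $\mathcal K$ be the closed convex hull of $\{\pm A\phi(c):c\in\mathcal X\}$. To compress $w$, start from $v=0$ and repeat two steps.

1. Find $u=\pm A\phi(c)$ attaining $G(v)=\max_{u\in\mathcal K}\langle w-v,u-v\rangle$.
2. If $G(v)\le8A^2/m$, return $v$. Otherwise replace $v$ by the point of the segment $[v,u]$ nearest to $w$.

Step 1 calls an oracle that maximizes the absolute value of a kernel expansion over $\mathcal X$.

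## IV. Theoretical Analyses

### A. Regret Bound for TOAM

Below, $\tilde O$ hides a fixed polynomial in $1+R/\sigma$ and $\ln(T/\delta)$. It hides no dependence on $d$.

**Theorem 1.** *For any stream, even one chosen adaptively, the following holds with probability at least $1-\delta$. For all comparators $f^*$ simultaneously, TOAM satisfies*

$$\mathrm{Reg}(f^*)\le\frac{\|f^*\|_{\mathcal H}^2}{2\eta}+\eta L^2T+\frac{\|f^*\|_1^2\,T}{4\eta\,m^{3/2}}+L\|f^*\|_1.\tag{1}$$

*It uses memory $\tilde O(d(m+s))$ and amortized time $\tilde O(d(m+s^2))$ per round. In particular, $m=\lceil T^{2/3}\rceil$ and $\eta=A/(L\sqrt T)$ give $\mathrm{Reg}(f^*)\le3LA\sqrt T$ whenever $\|f^*\|_1\le A$.*

**Remark.** The step size $\eta=1/\sqrt T$ used in [1] needs no norm bound. With $m=\lceil T^{2/3}\rceil$ it gives regret $O((\|f^*\|_1^2+L^2)\sqrt T)$ for every $f^*$. For general $m$, the choice $\eta=(A/L)(T^{-1}+m^{-3/2})^{1/2}$ gives $O(LA(\sqrt T+T/m^{3/4}))$.

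The cost of FOAM depends only logarithmically on $R/\sigma$. We can match this at the price of a higher power of $d$.

**Corollary 1.** *A variant of TOAM satisfies (1) with $\|f^*\|_{\mathcal H}^2$ replaced by $2\|f^*\|_1^2$ and the last term doubled. Its memory and amortized time per round are $(m+s^2)\,\mathrm{poly}(d,\ln(T/\delta),\ln(2+R/\sigma))$.*

### B. Regret Bound for GOAM

**Theorem 2.** *Let $\kappa$ be any continuous kernel on a compact set $\mathcal X$ with $\kappa(x,x)\le1$. Let $m\ge2$ and $\eta=\frac A{2L}(T^{-1}+16m^{-2})^{1/2}$. Then GOAM stores at most $3m+s$ support vectors between rounds. On every stream, and for all $f^*$ with $\|f^*\|_1\le A$,*

$$\mathrm{Reg}(f^*)\le2LA\left(\sqrt T+4T/m\right).$$

**Remark.** We do not claim that the oracle is efficient in high dimension. The theorem concerns the size of the model.

The coefficients of $f_t$ have $\ell_1$ norm at most $A+2\eta Lm$. For $\sigma=1$ on the unit ball, rounding coefficients and coordinates to $O(\log(dT))$ bits therefore changes all scores by at most $A/T$. So, for constant $s$, classifiers of $O(d\sqrt T\log(dT))$ bits attain $O(LA\sqrt T)$ regret.

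### C. Lower Bounds

**Theorem 3.** *Fix $\gamma\in(0,1/2)$ and let $T$ be large enough. Let $\sigma=1$, and use reservoir buffers of any positive capacities. Consider learners of either of the following types.*

*(i) All $f_t$ with $t>T/2$ lie in one linear space of dimension at most $T^{1-\gamma}$. The space is chosen by round $T/2$, possibly at random.*

*(ii) Each $f_t$ is decoded from a string of $S\le T^{1/2-\gamma}$ bits. The decoder may depend on $t$ and on the learner's random seed.*

*For each type there are a dimension $d\le T^\gamma$, a loss $\ell(z)=|a-z|$ with $a$ depending on $T$, and a random non-adaptive stream in the unit ball, on which every such learner has*

$$\mathbb E\,\mathrm{Reg}(f^*)\ge T^{1/2+\gamma/3}.$$

*The comparator has its centers on the stream and satisfies $\|f^*\|_1\le1$.*

**Remark.** Type (i) includes FOAM and any Nyström map frozen in the first half of the stream. On these instances TOAM attains $O(\sqrt T)$ regret at cost $\tilde O(T^{2/3+\gamma})$ for constant $s$. Hence no sharper analysis of FOAM can give Theorem 1. Part (ii) and Theorem 2 show that $c=1/2$ is the optimal exponent among model sizes of the form $\mathrm{poly}(d)\,T^{c+o(1)}$.

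## V. Conclusion

The $O(\sqrt T)$ guarantee of [1] is attainable with memory and amortized time per round $\tilde O(dT^{2/3})$, without spectral or smoothness assumptions. Fixed feature maps need exponent $1$, and the optimal exponent for model size is $1/2$. We leave open whether a polynomial-time learner can reach $1/2$. The factors hidden in Theorem 1 are large, and we make no claim about empirical performance.

## VI. Appendix

Both upper bounds start from the usual analysis of gradient descent [23]. Let $u$ represent the function $\langle u,\phi(\cdot)\rangle$. By convexity, the regret of round $t$ is at most

$$\langle g_t,w_t-u\rangle=\frac{\|w_t-u\|^2-\|w_t^+-u\|^2}{2\eta}+\frac\eta2\|g_t\|^2.$$

Summing over $t$ gives

$$\mathrm{Reg}\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2+\frac1{2\eta}\sum_{t:\,m\mid t}\left(\|w_{t+1}-u\|^2-\|w_t^+-u\|^2\right).\tag{2}$$

### A. Proof of Theorem 1

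**Lemma 1.** *Let $Y$ be a fixed matrix whose rows are tensors of order at most $p$. Each of the following holds with probability at least $1-\delta_1$.*

*(a) The estimate of $\|Y\|_F^2$ lies between $\frac12\|Y\|_F^2$ and $\frac32\|Y\|_F^2$.*

*(b) If $P$ projects onto the span of $N$ independent samples $Y\omega$, then $\|(I-P)Y\|_{\rm op}^2\le\|Y\|_F^2/(12M)$.*

*Proof.* For a tensor $X$ of order $j$, the vector $S_jX$ arises from $j$ steps. Step $i$ reshapes the current tensor into a matrix $C$ and replaces it by $G_iC$. Given $C$, the variable $\|G_iC\|_F^2$ has mean $\|C\|_F^2$ and variance at most $\|C\|_F^4/p$. Therefore

$$\mathbb E\langle\omega,X\rangle^2=\|X\|^2,\qquad \mathbb E\langle\omega,X\rangle^4\le3(1+1/p)^p\|X\|^4\le9\|X\|^4.$$

Hölder's inequality then gives $\mathbb E|\langle\omega,X\rangle|\ge\|X\|/3$.

(a) We have $\mathbb E\|Y\omega\|^2=\|Y\|_F^2$, and Minkowski's inequality gives $\mathbb E\|Y\omega\|^4\le9\|Y\|_F^4$. By Chebyshev's inequality, an average of 128 samples lies in the stated range with probability at least $3/4$. Hoeffding's inequality gives the claim for the median.

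(b) First use only $N_0=1728M$ samples. If $\|v\|\le1$ and $v$ is orthogonal to all of them, then

$$\tfrac13\|Y^\top v\|\le\sup_{\|z\|\le1}\Big(\mathbb E|\langle z,Y\omega\rangle|-\frac1{N_0}\sum_{i}|\langle z,Y\omega_i\rangle|\Big).$$

Let $\varepsilon_i$ be independent random signs. Symmetrization, followed by the contraction principle for the 1-Lipschitz map $|\cdot|$ [24], bounds the expected supremum by

$$2\,\mathbb E\Big\|\frac1{N_0}\sum_i\varepsilon_iY\omega_i\Big\|\le\frac{2\|Y\|_F}{\sqrt{N_0}}.$$

So $\mathbb E\|(I-P)Y\|_{\rm op}\le6\|Y\|_F/\sqrt{N_0}$. By Markov's inequality, the claim holds with probability at least $1/2$. Enlarging $P$ cannot increase this norm, and the $N$ samples contain $\lceil\log_2(1/\delta_1)\rceil$ independent groups of size $N_0$. ∎

**Lemma 2.** *Algorithm 2 returns a train $W'$ of rank at most $r$, and $E=W-W'$ is orthogonal to $W'$. With probability at least $1-\delta_0$, every product tensor $U$ satisfies*

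$$|\langle E,U\rangle|\le\left(\sqrt{p/M}\,\|E\|+p\tau\|W\|\right)\|U\|.\tag{3}$$

*If $W$ is given as a train of rank at most $r$ plus $n$ product tensors, the time is $O(p^4\Lambda D(n+r)r^2)$ and the working memory is $O(p^3Dr^2)$.*

*Proof.* Each $P$ has rank at most $N\Lambda=r$. Lemma 1 is used at most $p(2\Lambda+1)$ times, always with fresh randomness. With probability at least $1-\delta_0$, all these uses succeed.

*One value of $k$.* Let $Z_i=(I-P)Z$ after pass $i$, with $Z_0=Z$. If the exit test holds at pass $i$, then

$$\|Z_i\|_F^2\ge\tfrac23\nu_i\ge\tfrac16\nu_{i-1}\ge\tfrac1{12}\|Z_{i-1}\|_F^2.$$

Pass $i$ enlarges the range of $P$ by the span of the vectors $Z_{i-1}\omega$. So Lemma 1(b), applied to $Y=Z_{i-1}$, gives $\|Z_i\|_{\rm op}^2\le\|Z_i\|_F^2/M$.

If the test never holds, then

$$\|Z_\Lambda\|_F^2\le2\nu_\Lambda\le3\cdot4^{-\Lambda}\|Z\|_F^2\le\tau^2\|W\|^2.$$

In both cases the final $P$ satisfies

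$$\|(I-P)Z\|_{\rm op}\le M^{-1/2}\|(I-P)Z\|_F+\tau\|W\|.\tag{4}$$

*All values of $k$.* Whatever the random draws, each $Q_k$ has orthonormal columns. The operators $\Pi_k=Q_kQ_k^\top\otimes I$ are orthogonal projections with decreasing ranges, and $\Pi_0=I$. Hence the tensors $E_k=(\Pi_{k-1}-\Pi_k)W$ are orthogonal to each other and to $W'=\Pi_jW$. Their sum is $E$.

The matrix $(E_k)_{(k)}=(Q_{k-1}\otimes I_D)(I-P)Z$ has the same nonzero singular values as $(I-P)Z$. The matrix $U_{(k)}$ has rank at most one. Thus (4) gives

$$|\langle E_k,U\rangle|\le\left(M^{-1/2}\|E_k\|+\tau\|W\|\right)\|U\|.$$

Summing over $k$ and using $\sum_k\|E_k\|\le\sqrt p\,\|E\|$ proves (3).

*Cost.* The matrices $Z$ are accessed through $O(p\Lambda)$ batches of $O(r)$ products $Z\omega$. Consider one batch.

A product term $u_1\otimes\dots\otimes u_j$ contributes $(h_{k-1}\otimes u_k)\langle\omega,u_{k+1}\otimes\dots\otimes u_j\rangle$. Computing $h_{k-1}$ costs $O(pDr^2)$ once per batch. Each test vector costs a further $O(p^3D+Dr)$. We accumulate these terms one at a time, so the working memory does not depend on $n$.

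Mark the matrices of the input train with bars, and write its $k$-th reshaping as $\bar Q_k\bar R_k$. It contributes $(\Gamma_{k-1}\otimes I_D)\bar V_k\bar R_k\omega$, where

$$\Gamma_i=Q_i^\top\bar Q_i=V_i^\top(\Gamma_{i-1}\otimes I_D)\bar V_i.$$

Each $\Gamma_i$ costs $O(Dr^3)$. We compute $\bar R_k\omega$ by contracting one mode at a time from the right, keeping a matrix of size at most $r\times2p$. This costs $O(p^3Dr^2)$ per test vector.

Orthogonalization costs $O(Dr^3)$. A batch therefore takes time $O(p^3D(n+r)r^2)$ and memory $O(p^3Dr^2)$. The final vector $Q_j^\top W$ follows from the same recursions. ∎

*Proof of Theorem 1.* There are at most $pT$ calls to Algorithm 2, and each draws its randomness after its input is fixed. So (3) holds in all calls with probability at least $1-\delta$, even on adaptive streams.

Consider one compression $w\mapsto w'$. Put $e=w-w'$, and let subscripts denote degrees. By Lemma 2, $e\perp w'$.

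For $c\in\mathcal X$, the numbers $\|\phi_j(c)\|^2$ are the probabilities of a Poisson variable $X$ with mean $\|c\|^2$. Hence

$$\sum_{j>p}\|\phi_j(c)\|^2\le2^{-p}\,\mathbb E2^X\le2^{-p}e^{\rho^2}\le\frac1{4T}.$$

Each $\phi_j(c)$ is a product tensor. By (3) and the Cauchy–Schwarz inequality,

$$\begin{aligned}|\langle e,\phi(c)\rangle|&\le\sum_{j=1}^p\left(\sqrt{p/M}\,\|e_j\|+p\tau\|w_j\|\right)\|\phi_j(c)\|+\frac{\|e_{>p}\|}{\sqrt{4T}}\\&\le\sqrt{\frac pM+\frac1{4T}}\,\|e\|+p\tau\|w\|\;\le\;\mu\|e\|+\frac{\|w\|}{2T^2},\end{aligned}\tag{5}$$

where $\mu^2=1/(2\sqrt m)$.

Now let $u=\sum_i\alpha_i\phi(c_i)$ and $A=\|f^*\|_1$, so that $\|u\|=\|f^*\|_{\mathcal H}$. Orthogonality and (5) give

$$\begin{aligned}\|w'-u\|^2-\|w-u\|^2&=2\langle e,u\rangle-\|e\|^2\\&\le2A\mu\|e\|-\|e\|^2+\frac{A\|w\|}{T^2}\;\le\;\frac{A^2}{2\sqrt m}+\frac{A\|w\|}{T^2}.\end{aligned}\tag{6}$$

The feature vectors have unit norm and nonnegative inner products, so $\|g_t\|\le\sqrt2L$. Compression never increases the norm, so $\|w\|\le\sqrt2\eta LT$. There are at most $T/m$ compressions, and substituting (6) into (2) proves (1). The last assertion of the theorem follows from $\|f^*\|_{\mathcal H}\le\|f^*\|_1$.

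It remains to count the cost. We have $r=\tilde O(\sqrt m)$ and $n\le m+s$. Storing the model and evaluating it at one point both cost $\tilde O(d(m+s))$. A compression takes time $\tilde O(d(m+s)m)$ and working memory $\tilde O(dm)$, and occurs once every $m$ rounds. We keep the scores of the buffer points, update them in time $O(ds^2)$ per round, and recompute them after each compression. These give the stated bounds. ∎

### B. Proof of Corollary 1

We use the standard device of shifted grids. Scale as in Section III-B, and set $\lambda=2\sqrt{\ln T}$ and $K=2d$. For $0\le b<K$, grid $b$ has walls at the values $2\lambda(b+K\mathbb Z)$ in each coordinate.

Each coordinate of a point $c$ is at distance less than $\lambda$ from a wall of at most one grid. So we can choose $d$ *good* grids in which the open ball of radius $\lambda$ about $c$ lies in one cell.

Let $o_b(x)$ be the center of the cell of $x$ in grid $b$, so that $\|x-o_b(x)\|\le\lambda K\sqrt d$. Encode $b$ and this cell by $q=O(d\ln(2+\rho))$ bits. Let $\chi_b(x)$ be the corresponding product of $q$ basis vectors of $\mathbb R^2$. Define

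$$\Phi_b(x)=\chi_b(x)\otimes\phi(x-o_b(x)),\qquad\Phi=\frac1{\sqrt K}\sum_b\Phi_b,\qquad u_c=\frac{\sqrt K}{d}\sum_{b\text{ good}}\Phi_b(c).$$

The vectors $\Phi(x)$ have unit norm and nonnegative inner products, computable in time $\mathrm{poly}(d)$. Also $\|u_c\|^2=2$.

The value $\langle u_c,\Phi(x)\rangle$ is $\kappa(c,x)$ times the fraction of good grids in which $x$ and $c$ share a cell. It therefore differs from $\kappa(c,x)$ by at most $e^{-\lambda^2/2}=T^{-2}$.

Run Algorithm 1 with $\Phi$. The component of degree $j$ of $\Phi_b(x)$ is a product tensor of order $q+j$, with $D=\max(d,2)$. Apply Algorithm 2 to the degrees $0,\dots,p_0$, where $p_0=\lceil2\lambda^2K^2d+\log_2(4KT)\rceil$, and discard the rest. Use the parameters

$$p=p_0+q,\qquad M=\lceil4Kp\sqrt m\rceil,\qquad\tau=\frac1{2KpT^2},\qquad\delta_0=\frac\delta{pT}.$$

The derivation of (5) now bounds $|\langle e,\Phi_b(c)\rangle|$ by $K^{-1/2}$ times the last expression in (5). So (5) holds with $u_c$ in place of $\phi(c)$.

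Hence (6) and (2) apply to $u=\sum_i\alpha_iu_{c_i}$, which has $\|u\|^2\le2\|f^*\|_1^2$. Passing from $u$ to $f^*$ adds at most $2L\|f^*\|_1/T\le L\|f^*\|_1$ to the regret. The cost is counted as before, with $n\le K(m+s)$. ∎

### C. Proof of Theorem 2

Let $v_0=0,v_1,\dots$ be the iterates of one compression, and put $\Delta_j=\|w-v_j\|^2-\min_{u\in\mathcal K}\|w-u\|^2$. Convexity gives $\Delta_j\le2G(v_j)$. Since $\mathcal K$ has diameter at most $2A$,

$$\Delta_{j+1}\le\Delta_j-2\theta G(v_j)+4A^2\theta^2\qquad\text{for all }\theta\in[0,1].$$

Taking $\theta=2/(j+2)$ gives $\Delta_j\le16A^2/(j+2)$ for $j\ge1$, by induction.

Suppose the routine returns none of $v_0,\dots,v_{2m-1}$. Taking $\theta=2/m$, each of the steps $m\le j<2m$ lowers $\Delta_j$ by more than $16A^2/m^2$. This forces $\Delta_{2m}<0$, which is impossible.

So the output $v$ has fewer than $2m$ centers, and the model has at most $3m+s$. For every $u\in\mathcal K$,

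$$\|v-u\|^2-\|w-u\|^2=2\langle w-v,u-v\rangle-\|w-v\|^2\le16A^2/m.$$

Since $\|g_t\|\le2L$, inequality (2) gives

$$\mathrm{Reg}(f^*)\le\frac{A^2(1+16T/m^2)}{2\eta}+2\eta L^2T=2LA\sqrt{T+16T^2/m^2}\le2LA\left(\sqrt T+\frac{4T}m\right).\qquad∎$$

### D. Proof of Theorem 3

Let $k=\lceil2/\gamma\rceil$. Put $n_0=2T^{1-\gamma}$ in case (i) and $n_0=12T^{1/2-\gamma}$ in case (ii). Set $D=\lceil n_0^{1/k}\rceil$, $n=D^k=\Theta(n_0)$ and $d=kD\le T^\gamma$. Implied constants may depend on $\gamma$.

*The comparators.* Split $\mathbb R^d$ into $k$ blocks of size $D$. For $J\in[D]^k$, let $x_J^{\pm}=(\pm e_{J_1},e_{J_2},\dots,e_{J_k})/\sqrt k$. For a unit vector $c$ with blocks $c^1,\dots,c^k$, define

$$F_c(x)=2^{-k}\sum_{\varepsilon\in\{\pm1\}^k}\varepsilon_1\cdots\varepsilon_k\,\kappa\big((\varepsilon_1c^1,\dots,\varepsilon_kc^k),x\big)=e^{-(1+\|x\|^2)/2}\prod_{l=1}^k\sinh\langle c^l,x^l\rangle.$$

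- In case (i), draw $c$ uniformly from $\{\pm d^{-1/2}\}^d$ and let $f^*=F_c$. Put $\xi_J=\prod_l\operatorname{sign}(c^l_{J_l})$ and $a=e^{-1}\sinh^k(1/(k\sqrt D))=\Theta(n^{-1/2})$.
- In case (ii), draw independent uniform signs $\xi_J$ and let $f^*=n^{-1}\sum_J\xi_JF_{x_J^+}$. Put $a=e^{-1}\sinh^k(1/k)/n$.

In both cases $\|f^*\|_1\le1$, $f^*(0)=0$ and $f^*(x_J^\pm)=\pm a\xi_J$. The comparator has $O(\sqrt T)$ centers.

*The approximation error.* Associate with a classifier $f$ the vector $v\in\mathbb R^n$ given by $v_J=(f(x_J^+)-f(x_J^-))/(2a)$. Fix the learner's seed and a round $t>T/2$. Let $\mathcal V$ consist of $0$ and the vectors of all classifiers available in that round. The first half of our stream is deterministic, so $\mathcal V$ is independent of $\xi$.

Put $\Delta=n^{-1}\min_{v\in\mathcal V}\|\xi-v\|_1\le1$. We claim that

$$\mathbb E\Delta\ge\beta:=\frac1{4e^2(\ln n)^k}.\tag{7}$$

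In case (i), $\mathcal V$ is a subspace of dimension at most $n/2$. Let $z$ be the projection of $\xi$ onto $\mathcal V^\perp$. Since $\mathbb E\xi\xi^\top=I$, we have $\mathbb E\|z\|^2\ge n/2$ and $\mathbb Ez_J^2\le1$.

Each $z_J$ is a polynomial of degree at most $k$ in independent signs. Bonami's inequality [25] states that such a polynomial satisfies $\|z_J\|_{L^q}\le(q-1)^{k/2}\|z_J\|_{L^2}$ for $q\ge2$. Taking $q=\ln n$ gives $\mathbb E\|z\|_\infty^2\le e^2(\ln n)^k$.

For every $v\in\mathcal V$ we have $\|z\|^2=\langle z,\xi-v\rangle$, so $\|z\|^2\le n\Delta\|z\|_\infty$. By the Cauchy–Schwarz inequality and $\Delta^2\le\Delta$, we get $1/4\le\mathbb E\Delta\cdot\mathbb E\|z\|_\infty^2$. This proves (7).

In case (ii), let $\bar v$ be $v$ clipped to $[-1,1]^n$. Then $\|\xi-v\|_1\ge n-\langle\xi,\bar v\rangle$. The sub-Gaussian maximal inequality gives $\mathbb E\Delta\ge1-\sqrt{2\ln(2^S+1)/n}\ge1/2$, which implies (7).

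*The stream.* There are three phases.

1. The point $0$ is presented with alternating labels, in all rounds not used below. Each class receives at least $T/3$ copies.
2. In each of $T_1=\lfloor\beta T/40\rfloor$ rounds, $y_t$ and $J$ are drawn uniformly and independently, and $x_t=x_J^{y_t\xi_J}$.
3. The centers of $f^*$ are presented with label $+1$.

The first phase contributes zero regret, and the third contributes at least $-O(\sqrt T)$.

Consider a round of the second phase. At its start, let $\zeta$ be the sum over both buffers of the fraction of nonzero points. Reservoir sampling gives $\mathbb E\zeta\le6T_1/T$.

The comparator loses $0$ against a buffered zero and $a$ against any other buffered point. Its loss is thus at most $a\zeta$. The learner loses at least

$$(1-\zeta)_+\,\big|a-y_t(f_t(x_t)-f_t(0))\big|.$$

Let $v$ be the vector of $f_t$. Averaging over $y_t$ and applying the triangle inequality cancels $f_t(0)$, and bounds the mean of the absolute value from below by $a|\xi_J-v_J|$. After averaging over $J$, the learner's loss is at least $a(1-\zeta)_+\Delta\ge a(\Delta-\zeta)$.

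By (7), the expected regret of the round is at least $a(\beta-12T_1/T)\ge a\beta/2$. The total expected regret is therefore $\Omega(a\beta^2T)-O(\sqrt T)$. In both cases $aT=\Omega(T^{1/2+\gamma/2})$, and $1/\beta$ is polylogarithmic in $T$. The theorem follows. ∎
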